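\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\bp}{\bar\varphi}

\title{Sharp Mixing Thresholds for Self-Consuming Generative Models\\ with Co-Evolving Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model retrained on user-curated outputs also changes the tastes of the users who curate them. Wei, Xie, Zhu and Zhang proved that this coupled system has a unique globally attracting equilibrium when the synthetic fraction $\eta$ of the training data is below a bound of order $e^{-4\tau}/\tau$ for large $\tau$, where $\tau$ is the sharpness of user choice. We study how large $\eta$ can really be. With an unlimited choice set, we show that the critical fraction is exactly $\min\{1/(1+\tau),\,e^{-\tau/4}\}$. With $K\le\tau/4$ candidates, it is exactly $1/(1+(1-1/K)\tau)$. For all other $K$ and $\tau$ we determine it within a factor of $2.13$. At $\tau=5$ with an unlimited choice set, the setting of the main experiments of Wei et al., the guaranteed range grows from about $10^{-10}$ to $1/6$. Below the critical fraction, every target distribution is the global attractor for exactly one reference distribution, which we give explicitly.
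\end{abstract}

\section{Introduction}

The outputs of generative models now make up part of the data on which their successors are trained. Such \emph{self-consuming} loops can degrade a model \cite{shumailov}, and a supply of real data can stabilize them \cite{bertrand}. When users choose which outputs are kept, the loop moves the model toward their preferences \cite{ferbach,zhao}.

Wei et al.\ \cite{wei} added a second feedback, in which preferences drift toward what the model produces. In each round a user picks one of $K$ candidates with sharpness $\tau$, and the curated samples form a fraction $\eta$ of the next training set. The rest is reference data. Their main theorem \cite[Thm.~3.9]{wei} gives a unique equilibrium, reached geometrically from every initial state, provided that
\begin{equation}\label{eq:old}
\eta<\frac{1}{4e^{2\tau}+(2+4\tau)e^{4\tau}}.
\end{equation}
They describe this range as conservative. Their experiments show stabilization at $\tau=5$ and $\eta=0.1$, nine orders of magnitude outside it.

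This paper locates the boundary of the stable range. Put $\kappa=1-1/K$, with $\kappa=1$ when $K=\infty$, and define
\begin{equation}\label{eq:bar}
\bar\eta(K,\tau):=\min\Big\{\frac1{1+\kappa\tau},\ \ 1-\kappa+\kappa e^{-\tau/4}\Big\}.
\end{equation}
Each term corresponds to a way of losing uniqueness. The first is \emph{polarization}, in which users and model tip toward one of two common, opposite styles. The second is \emph{condensation}, in which one of two rare instances wins a large share of the output. We prove that global stability holds throughout $\eta<\bar\eta$ when $K=\infty$ or $K\le\tau/4$, and for $\eta\le0.47\,\bar\eta$ in every case.

\begin{table}[h]
\centering\small
\caption{Conditions for a unique globally attracting equilibrium under reference mixing.}
\label{tab:compare}
\begin{tabular}{lllll}
\toprule
\textbf{Work}&\textbf{Preference}&\textbf{Choice set}&\textbf{Condition}&\textbf{Sharpness}\\
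\midrule
Zhao et al.\ \cite{zhao}&Fixed&$K<\infty$&$\eta<1/K$&--\\
Wei et al.\ \cite{wei}&Co-evolving&Any $K$&Eq.~\eqref{eq:old}&--\\
\midrule
This work&Co-evolving&$K=\infty$&$\eta<\min\{1/(1+\tau),e^{-\tau/4}\}$&Exact\\
&&$K\le\tau/4$&$\eta<1/(1+\kappa\tau)$&Exact\\
&&Any $K$&$\eta\le0.47\,\bar\eta(K,\tau)$&Factor $2.13$\\
\bottomrule
\end{tabular}
\end{table}

Tbl.~\ref{tab:compare} places these results next to the closest earlier ones, and Appx.~\ref{sec:related} covers further work and the origins of our tools. The contributions are the following.
\begin{itemize}
\item We construct systems with several equilibria for every $\eta>\bar\eta(K,\tau)$ (Sec.~\ref{sec:loss}).
\item For $K=\infty$, we give a Lyapunov function valid for every $\eta\in(0,1)$ and prove global stability up to $\bar\eta$ (Sec.~\ref{sec:inf}).
\item For finite $K$, we prove global stability up to $\bar\eta$ when $K\le\tau/4$, and up to a universal fraction of $\bar\eta$ otherwise (Sec.~\ref{sec:fin}).
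\item We invert the map from reference data to equilibria, which allows exact steering (Sec.~\ref{sec:steer}).
\end{itemize}

\section{Problem Formulation}

We use the model of \cite{wei}. The instance space $\X$ is finite, and $p_t\in\mathcal P(\X)$ is the model distribution in round $t$. For a signed measure $\nu$ and a function $f$ on $\X$, write $\nu(f)=\sum_x\nu(x)f(x)$.

\textbf{User preference \& curation.} A feature map $\varphi:\X\to\mathbb R^d$ satisfies $\|\varphi(x)\|=1$, and $\bp(p)=\sum_xp(x)\varphi(x)$ is the mean feature. A preference is a point $w$ of the closed unit ball $\W$, with reward $r_w(x)=\langle w,\varphi(x)\rangle$. A user sees $K\ge2$ independent samples from $p$ and selects one with probability proportional to $e^{\tau r_w}$, where $\tau>0$. The selected sample has law $q(p,w)=pH^K_{p,w}$, where
\[
H^K_{p,w}(x)=\E_{X_1,\dots,X_{K-1}\sim p}\Big[\frac{Ke^{\tau r_w(x)}}{e^{\tau r_w(x)}+\sum_{k<K}e^{\tau r_w(X_k)}}\Big],
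\qquad
H^\infty_{p,w}(x)=\frac{e^{\tau r_w(x)}}{p(e^{\tau r_w})}.
\]
We drop the indices when they are clear. The function $H$ is positive, is strictly increasing in the reward, and has $p(H)=1$.

\textbf{Coupled dynamics.} Fix a reference distribution $\mu\in\mathcal P(\X)$, which may have zero entries, a mixing weight $\eta\in(0,1)$, and an adaptation rate $\beta\in(0,1]$. With $q_t=q(p_t,w_t)$, the updates are
\begin{equation}\label{eq:dyn}
p_{t+1}=(1-\eta)\mu+\eta q_t,\qquad w_{t+1}=(1-\beta)w_t+\beta\bp(p_{t+1}).
\end{equation}
The projection onto $\W$ used in \cite{wei} is never active, since $\W$ is convex. Eq.~\eqref{eq:dyn} defines a smooth self-map $\T$ of the compact convex set $\Omega=\mathcal P(\X)\times\W$. We write $z_t=(p_t,w_t)$ and use the norm $\|(\delta,v)\|=\max\{\|\delta\|_1,\|v\|\}$. An \textbf{equilibrium} is a fixed point of $\T$, that is, a state with
\begin{equation}\label{eq:eq}
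w=\bp(p),\qquad p\,(1-\eta H^K_{p,w})=(1-\eta)\mu .
\end{equation}

\textbf{Objective.} Condition \eqref{eq:old} applies to every configuration $(\X,\varphi,\mu,\beta)$. We seek the best bound with this property.

\begin{definition}[Critical mixing weight]
The dynamics are \emph{globally stable} if they have a unique equilibrium $z^\star$, and there are $C<\infty$ and $\lambda<1$ such that $\|z_t-z^\star\|\le C\lambda^t$ for all $z_0\in\Omega$ and $t\ge0$. The \emph{critical mixing weight} $\eta_c(K,\tau)$ is the largest $\eta_0\le1$ such that every configuration is globally stable for every $\eta\in(0,\eta_0)$.
\end{definition}

\section{Critical Mixing Weight of User--Model Dynamics}

We first identify what can go wrong. We then prove stability, starting with $K=\infty$ and continuing with finite $K$.

\subsection{Curation and the loss of uniqueness}\label{sec:loss}

Define
\[
g(p,w):=\|w\|-\langle w,\bp(p)\rangle\in[0,2],\qquad
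\Gamma_K(s):=\frac1{1-\kappa+\kappa e^{-s}} .
\]
The gap $g$ is the largest advantage that a unit feature vector can have over the mean reward. For $s\ge0$, the function $\Gamma_K$ is increasing, $\Gamma_K(s)\le\min\{K,e^s\}$, and $(\log\Gamma_K)'\le\kappa$. In this notation, $1/\bar\eta=\max\{1+\kappa\tau,\Gamma_K(\tau/4)\}$.

\begin{proposition}[Amplification and sensitivity]\label{prop:basic}
Let $2\le K\le\infty$ and $(p,w)\in\Omega$. Write $D_pq$ and $D_wq$ for the partial derivatives of $q(p,w)$.
\begin{enumerate}
\item \textbf{Amplification.} $\max_xH(x)\le\Gamma_K(\tau g(p,w))$.
\item \textbf{Model sensitivity.} $\|D_pq[\delta]\|_1\le\max_xH(x)\,\|\delta\|_1$ whenever $\sum_x\delta(x)=0$.
\item \textbf{Preference sensitivity.} $\|D_wq[v]\|_1\le\kappa\tau\|v\|$.
\end{enumerate}
\end{proposition}

The proof is in Appx.~\ref{pf:basic}. When users have adapted to the model, so that $w=\bp(p)$, the gap equals $\|w\|-\|w\|^2\le1/4$. This is the source of the exponent $\tau/4$: a strong preference arises only from a concentrated model, and then no instance is far above average.

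\begin{theorem}[Multiple equilibria]\label{thm:upper}
Let $2\le K\le\infty$ and $\bar\eta(K,\tau)<\eta<1$. There are an instance space with at most four points, a feature map, and a reference distribution of full support for which \eqref{eq:dyn} has at least two equilibria, for every $\beta$.
\end{theorem}

The proof is in Appx.~\ref{pf:upper}. Polarization uses two antipodal features. Condensation uses common instances with mean feature of length $1/2$, together with two competitors that point almost along this mean.

\subsection{Retraining with an unlimited choice set}\label{sec:inf}

For $K=\infty$ we replace the contraction argument of \cite{wei} by an ascent property. Let
\[
\Phi(p,w):=(1-\eta)\,\mu(\log p+\tau r_w)+\eta\log p(e^{\tau r_w})-\tfrac\tau2\|w\|^2,
\]
where the first term is a sum over the support of $\mu$.

\begin{proposition}[Ascent at every mixing weight]\label{prop:lyap}
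Let $K=\infty$ and $\eta\in(0,1)$. For $t\ge1$,
\[
\Phi(z_{t+1})-\Phi(z_t)\ \ge\ \mathrm{KL}(p_{t+1}\|p_t)+\tau\big(\tfrac1\beta-\tfrac12\big)\|w_{t+1}-w_t\|^2 .
\]
Every limit point of a trajectory is an equilibrium. If $\mu$ has full support, every trajectory converges.
\end{proposition}

The proof is in Appx.~\ref{pf:lyap}. In particular, the dynamics cannot cycle at any mixing weight. Since $\Omega$ is connected, uniqueness will follow once every equilibrium is known to be locally attracting. The next inequality controls the linearization at all equilibria at once.

\begin{lemma}[Weighted variance bound]\label{lem:key}
Suppose $\eta e^{\tau/4}<1$. Let $p\in\mathcal P(\X)$, $w=\bp(p)$ and $H=H^\infty_{p,w}$. Then $\eta H<1$ on $\X$, and
\[
\sum_xp(x)\,\frac{\eta H(x)}{1-\eta H(x)}\,\|\varphi(x)-2w\|^2\ \le\ \frac\eta{1-\eta}.
\]
\end{lemma}

The proof is in Appx.~\ref{pf:key}. The weight $\eta H/(1-\eta H)$ is the accumulated response of an instance to a lasting change in its reward, and it can be arbitrarily large near condensation. Centering at $2w$, twice the mean, compensates for this, because $H(x)$ is proportional to $\exp(-\tau\|\varphi(x)-2w\|^2/4)$.

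\begin{theorem}[Global stability for $K=\infty$]\label{thm:inf}
If $K=\infty$ and $\eta<\min\{1/(1+\tau),e^{-\tau/4}\}$, the dynamics are globally stable.
\end{theorem}

The proof is in Appx.~\ref{pf:inf}.

\subsection{Retraining with a finite choice set}\label{sec:fin}

We know of no Lyapunov function for finite $K$, so we bound the derivative of $\T$ along trajectories. The gap $g$ need not stay below $1/4$, since preferences lag behind the model. However, the excess is eventually of order $\eta$.

\begin{theorem}[Global stability for every $K$]\label{thm:all}
Let $2\le K\le\infty$. The dynamics are globally stable if
\begin{equation}\label{eq:cond}
\eta\big(\Gamma_K(\tau g_*)+\kappa\tau\big)<1,\qquad\text{where }\ g_*:=\min\Big\{2,\ \frac1{4(1-(1-\beta)\eta)}\Big\}.
\end{equation}
If \eqref{eq:cond} holds with $2$ in place of $g_*$, then $\T$ is a strict contraction.
\end{theorem}

The proof is in Appx.~\ref{pf:all}. As $\Gamma_K(2\tau)+\kappa\tau\le e^{2\tau}+\tau$, even the contraction statement covers a strictly larger range than \eqref{eq:old}, for all $K$ and $\tau$.

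Condition \eqref{eq:cond} adds the two sensitivities, although they are largest in different states. Preference sensitivity peaks when the candidates are tied, whereas amplification requires unequal rewards. For sharp choices, this tradeoff yields the exact threshold.

\begin{theorem}[Global stability for sharp choices]\label{thm:sharp}
If $2\le K\le\tau/4$ and $\eta(1+\kappa\tau)<1$, the dynamics are globally stable.
\end{theorem}

The proof is in Appx.~\ref{pf:sharp}. Combining the preceding theorems gives our main result.

\begin{theorem}[Critical mixing weight]\label{thm:main}
If $K=\infty$ or $2\le K\le\tau/4$, then
\[
\eta_c(K,\tau)=\bar\eta(K,\tau).
\]
For all $2\le K\le\infty$ and $\tau>0$, with $\varepsilon:=(1+\kappa\tau)\,\bar\eta(K,\tau)\in(0,1]$,
\[
\max\Big\{0.47,\ \frac1{e^{\varepsilon/4}+\varepsilon}\Big\}\ \le\ \frac{\eta_c(K,\tau)}{\bar\eta(K,\tau)}\ \le\ 1 .
\]
In particular, the ratio tends to $1$ when $\tau\to\infty$ and $K/\tau\to\infty$.
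\end{theorem}

The proof is in Appx.~\ref{pf:main}. Up to universal constants, $1/\eta_c$ equals $\tau+\min\{K,e^{\tau/4}\}$. A platform that displays a fixed number of candidates can therefore tolerate a synthetic fraction of order $1/\tau$ as $\tau$ grows. An exponentially small fraction is needed only when the choice set is exponentially large.

\section{Exact Steering via Reference Data}\label{sec:steer}

Wei et al.\ also ask for the cheapest reference data whose equilibrium $p^\star$ satisfies constraints $\langle v_\ell,\bp(p^\star)\rangle\ge\theta_\ell$. With $N$ training samples and unit costs $c(x)$, the cost per round is $(1-\eta)N\mu(c)$. They treat this bilevel problem through a sufficient linear condition. Below the critical weight, the inner problem can be removed without relaxation.

\begin{corollary}[Every target is attainable]
Let $\eta<\eta_c(K,\tau)$. The map $\mu\mapsto p^\star$ is a bijection of $\mathcal P(\X)$, with inverse
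\[
p\ \longmapsto\ \frac{p\,(1-\eta H^K_{p,\bp(p)})}{1-\eta}.
\]
\end{corollary}

\begin{proof}
Since $\eta<\bar\eta$, Prop.~\ref{prop:basic} gives $\eta H^K_{p,\bp(p)}<1$. As $p(H)=1$, the formula defines a probability distribution. By \eqref{eq:eq}, it is the only reference for which $(p,\bp(p))$ is an equilibrium. That equilibrium is the global attractor because $\eta<\eta_c$.
\end{proof}

For such $\eta$, the design problem is thus to minimize $N\sum_xc(x)p(x)(1-\eta H^K_{p,\bp(p)}(x))$ under linear constraints on $p$. We make no claim that this objective is convex.

\section{Numerical Comparison}

Tbl.~\ref{tab:num} evaluates the bounds; it involves no simulation. The lower ends of the two intervals come from Thm.~\ref{thm:all}. The parameters $K=\infty$, $\tau=5$, $\eta=0.1$ of the stabilization experiment in \cite{wei} lie inside the proved range.

\begin{table}[h]
\centering\small
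\caption{The earlier guarantee and the critical mixing weight.}
\label{tab:num}
\begin{tabular}{lcccc}
\toprule
&$\tau=1$&$\tau=5$&$\tau=10$&$\tau=20$\\
\midrule
Bound \eqref{eq:old}&$2.8\cdot10^{-3}$&$9.4\cdot10^{-11}$&$1.0\cdot10^{-19}$&$2.2\cdot10^{-37}$\\
$\eta_c(\infty,\tau)$&$1/2$&$1/6$&$e^{-5/2}\approx0.082$&$e^{-5}\approx0.0067$\\
$\eta_c(2,\tau)$&$[0.56,\,2/3]$&$[0.23,\,2/7]$&$1/6$&$1/11$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The critical weight is a worst-case quantity, like the bound it improves. A particular feature map and reference may remain stable above it. Our thresholds do not depend on $|\X|$ or $d$, but the constants $C$ and $\lambda$ may depend on the configuration. We do not treat the boundary case $\eta=\bar\eta$ or the continuous instance spaces considered in the appendix of \cite{wei}.

\section{Conclusion}

The amount of synthetic data that a co-evolving system can absorb is limited by polarization and condensation. These two effects give the exact critical weight for $K=\infty$ and for $K\le\tau/4$. For finite $K>\tau/4$ we have determined it only within a factor of $2.13$, and whether $\eta_c=\bar\eta$ holds there remains open.

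\appendix

\section{Related Work}\label{sec:related}

\paragraph{Curation with fixed preferences.} Ferbach et al.\ \cite{ferbach} derived the operator $H^K$, observed that $H^K\le K$, and bounded the divergence from the reference for $\eta<1/K$. The invariant set in Appx.~\ref{pf:sharp} rests on the same observation. Zhao et al.\ \cite{zhao} proved total-variation contraction for $\eta<1/K$, and convergence in the Hilbert projective metric for $K=\infty$ under additional assumptions. In the noise-free setting, Prop.~\ref{prop:basic} replaces their Lipschitz constant $K$ by a state-dependent one. Later work treats several rewards \cite{falahati} and several models \cite{zhang}. None of these papers lets preferences respond to the model.

\paragraph{Evolving preferences.} Dean and Morgenstern \cite{dean} study preference drift under recommendation. The coupled retraining model and the steering problem are due to Wei et al.\ \cite{wei}, and \eqref{eq:old} is the only earlier global stability guarantee for this model that we know of. Our polarization example is a form of the symmetry breaking familiar from binary choice with social interactions \cite{brock}.

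\paragraph{Selection and mutation.} For $K=\infty$ and fixed $w$, the model update is Kingman's house-of-cards model \cite{kingman}, and the term condensation comes from that literature \cite{dereich}. Hofbauer \cite{hofbauer} found a Lyapunov function for selection with mutation rates that depend only on the target type. Our $\Phi$ adapts this idea to a lagging preference vector, and its monotonicity follows from the Jensen step of the EM algorithm \cite{em}. The passage from ascent to convergence follows \cite{absil}. The passage from square summability to exponential decay is Datko's argument \cite{datko}.

\section{Proofs}

Derivatives are taken in the affine hull of $\Omega$, where $\T$ is smooth on a neighborhood of $\Omega$. Along a trajectory, a tangent vector $(\delta_t,v_t)$ has $\sum_x\delta_t(x)=0$ and evolves by
\begin{equation}\label{eq:tan}
\delta_{t+1}=\eta D_pq[\delta_t]+\eta D_wq[v_t],\qquad
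v_{t+1}=(1-\beta)v_t+\beta\sum_x\delta_{t+1}(x)\varphi(x).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:basic}}\label{pf:basic}

Write $\alpha=e^{\tau r_w}$.

\paragraph{Part 1: amplification.} For $K=\infty$, use $r_w\le\|w\|$ and $p(\alpha)\ge e^{\tau p(r_w)}$. For finite $K$, put $G_k=\tau(\|w\|-r_w(X_k))$. These variables are independent and nonnegative, with mean $\tau g(p,w)$, and
\[
H(x)\le\E\,\frac K{1+\sum_{k<K}e^{-G_k}} .
\]
For $A\ge1$, the function $s\mapsto1/(A+e^{-s})$ has second derivative $e^{-s}(e^{-s}-A)/(A+e^{-s})^3\le0$ on $s\ge0$. Applying Jensen's inequality to one $G_k$ at a time gives $H(x)\le K/(1+(K-1)e^{-\tau g})=\Gamma_K(\tau g)$.

\paragraph{Part 2: model sensitivity.} A zero-sum $\delta$ is a nonnegative combination of vectors $\mathbf 1_x-\mathbf 1_y$ with total coefficient $\|\delta\|_1/2$. It therefore suffices to take $\delta=\mathbf 1_x-\mathbf 1_y$, and by symmetry we may assume $\alpha(x)\ge\alpha(y)$. Then
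\[
D_pq[\delta]=H(x)\mathbf 1_x-H(y)\mathbf 1_y+p\,D_pH[\delta].
\]
Moving mass from $y$ to $x$ makes the competitors stronger, so $D_pH[\delta]\le0$ pointwise. The positive part of $D_pq[\delta]$ thus has mass at most $H(x)$. Its total mass is zero, so its norm is at most $2H(x)$.

\paragraph{Part 3: preference sensitivity.} For $K=\infty$ we have $D_wq[v](f)=\tau\operatorname{Cov}_q(f,r_v)\le\tau\|v\|$ whenever $|f|\le1$.

For finite $K$, draw $X_1,\dots,X_K$ independently from $p$ and set
\[
\pi_k=\frac{\alpha(X_k)}{\sum_j\alpha(X_j)},\qquad
\pi f=\sum_k\pi_kf(X_k),\qquad
\C(f,h)=\E[\pi(fh)-\pi f\,\pi h].
\]
The form $\C$ is an expected covariance, hence positive semidefinite. We have $q(f)=\E\,\pi f$ and $\E[\pi_k\mid X_k]=H(X_k)/K$. Differentiating $\pi f$ gives
\begin{equation}\label{eq:Dw}
D_wq[v](f)=\tau\,\C(f,r_v).
\end{equation}
For $j\ne k$, the identity $S^{-2}=\int_0^\infty ue^{-uS}\,du$ yields
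\[
\E[\pi_j\pi_kf(X_j)f(X_k)]=\int_0^\infty u\,\big(p(\alpha fe^{-u\alpha})\big)^2\big(p(e^{-u\alpha})\big)^{K-2}\,du\ge0 .
\]
Dropping these terms and applying Jensen's inequality conditionally on $X_k$, we obtain, for every $f$,
\begin{equation}\label{eq:V}
\E(\pi f)^2\ge\sum_k\E[\pi_k^2f(X_k)^2]\ge\tfrac1K\,p(H^2f^2).
\end{equation}
If $|f|\le1$, it follows that
\begin{equation}\label{eq:C}
\C(f,f)\le\sum_k\E[\pi_k(1-\pi_k)f(X_k)^2]\le1-\tfrac1K\,p(H^2)=\kappa-\tfrac1K\,p\big((H-1)^2\big).
\end{equation}
By \eqref{eq:Dw}, \eqref{eq:C} and Cauchy--Schwarz, $D_wq[v](f)\le\kappa\tau\|v\|$ for all such $f$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

\paragraph{Case 1: $\eta(1+\kappa\tau)>1$.} Take two instances with features $\pm1\in\mathbb R$ and uniform $\mu$. Let $p^s=(\frac{1+s}2,\frac{1-s}2)$ and $\psi(s)=\bp(q(p^s,s))$. The state $(p^s,s)$ is an equilibrium exactly when $\eta\psi(s)=s$.

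At $w=0$ we have $q=p$. Hence $\psi(0)=0$, and the formulas for $D_wq$ above give $\psi'(0)=1+\kappa\tau$. So $\eta\psi(s)>s$ for small $s>0$, while $\eta\psi(1)=\eta<1$. There is therefore an equilibrium with $s\in(0,1)$, in addition to $s=0$.

\paragraph{Case 2: $\eta\Gamma_K(\tau/4)>1$.} For a small angle $\vartheta\in(0,\pi/3)$, take four instances with
\[
\varphi(x_{1,2})=(\cos\vartheta,\pm\sin\vartheta,0),\qquad
\varphi(x_{3,4})=(\tfrac12,0,\pm\tfrac{\sqrt3}2).
\]
For $m\in[0,\frac13]$, let $p^m=(2m,m,\frac{1-3m}2,\frac{1-3m}2)$, $w^m=\bp(p^m)$ and $H_i=H^K_{p^m,w^m}(x_i)$. Consider the continuous function
\[
F(m)=2(1-\eta H_1)-(1-\eta H_2).
\]
At $m=0$ we have $w^0=(\frac12,0,0)$, and every sample from $p^0$ has reward $\frac14$. Hence $H_1=H_2=\Gamma_K(\tau(\frac12\cos\vartheta-\frac14))$, and $F(0)<0$ for small $\vartheta$. At $m=\frac13$, both $H_1$ and $H_2$ tend to $1$ as $\vartheta\to0$, so $F(\frac13)>0$ for small $\vartheta$. Fix such a $\vartheta$ and a zero $m\in(0,\frac13)$ of $F$.

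The vector $w^m$ has positive first and second coordinates and zero third coordinate. So $x_1$ has strictly the largest reward. The equation $F(m)=0$ reads $1-\eta H_1=\eta(H_1-H_2)$, and the right side is positive. Thus $\eta H_i<1$ for all $i$, and
\[
\mu:=p^m(1-\eta H)/(1-\eta)
\]
is a distribution of full support. By \eqref{eq:eq}, $(p^m,w^m)$ is an equilibrium for $\mu$.

The equation $F(m)=0$ also says that $\mu(x_1)=\mu(x_2)$. Exchanging $x_1$ with $x_2$ and reflecting the second coordinate therefore gives another equilibrium for the same $\mu$. It is different because $2m\ne m$. \qed

\subsection{Proof of Proposition~\ref{prop:lyap}}\label{pf:lyap}

\paragraph{Part 1: ascent.} For $t\ge1$, the support of $p_t$ is constant and contains that of $\mu$. On this support put $h=\log(p_{t+1}/p_t)+\tau r_{\Delta}$, where $\Delta=w_{t+1}-w_t$. By Jensen's inequality and \eqref{eq:dyn},
\begin{align*}
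\Phi(z_{t+1})-\Phi(z_t)
&=(1-\eta)\mu(h)+\eta\log q_t(e^h)-\tau\langle\Delta,w_t\rangle-\tfrac\tau2\|\Delta\|^2\\
&\ge p_{t+1}(h)-\tau\langle\Delta,w_t\rangle-\tfrac\tau2\|\Delta\|^2\\
&=\mathrm{KL}(p_{t+1}\|p_t)+\tau\langle\Delta,\bp(p_{t+1})-w_t\rangle-\tfrac\tau2\|\Delta\|^2 .
\end{align*}
Since $\bp(p_{t+1})-w_t=\Delta/\beta$, this is the stated inequality.

Let $\ell_t=\|z_{t+1}-z_t\|$. By Pinsker's inequality, the increment of $\Phi$ is at least $c\ell_t^2$ for some $c>0$. As $\Phi$ is bounded above, $\ell_t\to0$. Continuity of $\T$ then shows that every limit point is fixed.

\paragraph{Part 2: convergence.} Suppose $\mu$ has full support. For $t\ge1$ the trajectory lies in the compact set where $p\ge(1-\eta)\mu$, and $\Phi$ is real analytic near this set. Direct differentiation gives
\[
D\Phi(z_t)[\delta,v]=\sum_x\delta(x)\Big(\frac{p_{t+1}(x)}{p_t(x)}-1\Big)+\frac\tau\beta\langle w_{t+1}-w_t,v\rangle ,
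\]
so $\|D\Phi(z_t)\|\le C\ell_t$.

Let $z^\star$ be a limit point and let $E_t=\Phi(z^\star)-\Phi(z_t)$, which decreases to $0$. If some $E_t$ vanishes, the trajectory is constant from then on. Otherwise we use the \L ojasiewicz gradient inequality for real analytic functions (see \cite{absil}): there are $\theta\in(0,1)$, $C'$ and a ball $U$ around $z^\star$ on which $|\Phi-\Phi(z^\star)|^\theta\le C'\|D\Phi\|$. For $z_t\in U$, concavity gives
\[
E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge(1-\theta)E_t^{-\theta}(E_t-E_{t+1})\ge c'\ell_t
\]
with $c'>0$. Start at a time when $\|z_t-z^\star\|+E_t^{1-\theta}/c'$ is less than the radius of $U$. Telescoping shows that the trajectory stays in $U$ and has finite length, so it converges. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{pf:key}

Let $\theta=\tau/4$ and $R(x)=\|\varphi(x)-2w\|^2=1-4(r_w(x)-\|w\|^2)$. Since $p(r_w)=\|w\|^2$, Jensen's inequality gives
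\[
\log H\le\tau(r_w-\|w\|^2)=\theta(1-R).
\]
Hence $H\le e^\theta<1/\eta$ and $\theta R\le\theta-\log H$. We claim that, with $s=(\theta-1+\eta)/(1-\eta)^2$,
\begin{equation}\label{eq:line}
\frac{h(\theta-\log h)}{1-\eta h}\le\frac\theta{1-\eta}+s(h-1)\qquad\text{for }0<h<1/\eta .
\end{equation}
After multiplication by $1-\eta h$, the right side minus the left side equals
\[
h\log h-h+1-\eta s(h-1)^2=(h-1)^2\big(B(h)-\eta s\big),\qquad
B(h):=\int_0^1\frac{1-u}{1+u(h-1)}\,du ,
\]
by Taylor's formula at $h=1$. The function $B$ is decreasing and $\log(1/\eta)>\theta$, so
\[
B(h)\ge B(1/\eta)=\frac{\eta\,(\log(1/\eta)-1+\eta)}{(1-\eta)^2}\ge\eta s .
\]
This proves \eqref{eq:line}. Now put $h=H(x)$ and average over $p$. The linear term vanishes because $p(H)=1$, which leaves
\[
\theta\,p\Big(\frac{HR}{1-\eta H}\Big)\le\frac\theta{1-\eta}.
\]
Multiplying by $\eta/\theta$ completes the proof. \qed

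\subsection{Proof of Theorem~\ref{thm:inf}}\label{pf:inf}

\paragraph{Part 1: every equilibrium is locally attracting.} Let $(p,w)$ be an equilibrium and let $q=pH$. Suppose $D\T$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|\ge1$ and complex eigenvector $(\delta,v)$, where $\sum_x\delta(x)=0$. Put $u=\sum_x\delta(x)\varphi(x)$. By \eqref{eq:tan}, there is a scalar $c$ such that
\[
\lambda\delta(x)=\eta H(x)\delta(x)+\eta q(x)\big(\tau v^\top\varphi(x)-c\big),\qquad
(\lambda-1+\beta)v=\beta\lambda u .
\]
Since $|\lambda-1+\beta|\ge|\lambda|-(1-\beta)\ge\beta|\lambda|$, we have $\|v\|\le\|u\|$.

By Lemma~\ref{lem:key}, $\eta H<1$. The first equation therefore forces $\delta(x)=0$ wherever $p(x)=0$. On the support of $p$, multiply that equation by $\overline{\delta(x)}/(\eta q(x))$ and sum:
\[
\lambda\sum_x\frac{|\delta(x)|^2}{\eta q(x)}=\sum_x\frac{|\delta(x)|^2}{p(x)}+\tau v^\top\bar u .
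\]
Let $\omega=p\,\eta H/(1-\eta H)$, so that $1/\omega=1/(\eta q)-1/p$. Taking absolute values gives
\[
Q:=\sum_x|\delta(x)|^2/\omega(x)\le\tau\|u\|^2 .
\]
On the other hand, $u=\sum_x\delta(x)(\varphi(x)-2w)$. Cauchy--Schwarz and Lemma~\ref{lem:key} give $\|u\|^2\le\frac\eta{1-\eta}Q$. As $\tau\eta/(1-\eta)<1$, we conclude that $Q=0$. Then $\delta$, $u$ and $v$ all vanish, a contradiction.

So $D\T$ has spectral radius less than $1$. In a suitable norm, every sufficiently small ball of $\Omega$ around the equilibrium is forward invariant, and convergence inside it is geometric.

\paragraph{Part 2: uniqueness.} By compactness and Prop.~\ref{prop:lyap}, every trajectory has an equilibrium as a limit point. It enters the corresponding ball and converges. The basins of the equilibria are thus nonempty, disjoint and relatively open, and they cover the connected set $\Omega$. Hence there is exactly one. The preimages of its open ball under the iterates of $\T$ form an increasing open cover of $\Omega$. By compactness the entry time is bounded, which gives uniform constants $C$ and $\lambda$. \qed

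\subsection{Proof of Theorem~\ref{thm:all}}\label{pf:all}

\paragraph{Part 1: the eventual gap.} Let $b=(1-\eta)\bp(\mu)$ and $g_t=g(p_t,w_t)$. From
\[
w_{t+1}-b=(1-\beta)(w_t-b)+\beta\eta\bp(q_t)
\]
we obtain $\|w_t-b\|\le\eta+2(1-\beta)^t$ by induction. Therefore
\[
(1-\eta)g(\mu,w_t)=(1-\eta)\|w_t\|-\|w_t\|^2+\langle w_t,w_t-b\rangle\le\tfrac14+2(1-\beta)^t .
\]
Since $H$ increases with the reward and has mean $1$, we have $q_t(r_{w_t})\ge p_t(r_{w_t})$. Thus $g(q_t,w_t)\le g_t$. The function $g$ is affine in $p$ and convex in $w$, and $g(p,\bp(p))\le\frac14$. Hence
\[
g_{t+1}\le(1-\beta)\,g(p_{t+1},w_t)+\tfrac\beta4\le\tfrac14+(1-\beta)\eta\,g_t+2(1-\beta)^{t+1}.
\]
Together with $g_t\le2$, this shows that $g_t\le g_*+o(1)$, uniformly in $z_0$.

\paragraph{Part 2: contraction.} By \eqref{eq:cond} and Prop.~\ref{prop:basic}, there are $t_0$ and $h$ such that $\rho:=\eta(h+\kappa\tau)<1$ and $H^K_{p_t,w_t}\le h$ for all $t\ge t_0$ and all $z_0$. For such $t$, \eqref{eq:tan} gives
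\begin{equation}\label{eq:l1}
\|\delta_{t+1}\|_1\le\eta h\|\delta_t\|_1+\eta\kappa\tau\|v_t\|,\qquad
\|v_{t+1}\|\le(1-\beta)\|v_t\|+\beta\|\delta_{t+1}\|_1 .
\end{equation}
So each step multiplies $\|(\delta_t,v_t)\|$ by at most $\lambda:=1-\beta+\beta\rho<1$. It follows that $\|D\T^t\|\le C\lambda^t$ on $\Omega$. As $\Omega$ is convex, $\T^t$ is $C\lambda^t$-Lipschitz. Banach's theorem, applied to an iterate of $\T$, gives global stability. If \eqref{eq:cond} holds with $2$ in place of $g_*$, we may take $t_0=0$ and $C=1$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

Let $\sigma=\tau/K\ge4$, so that $\kappa\tau=\tau-\sigma=\sigma(K-1)$. The hypothesis gives $\eta<1/(4K-3)$, and hence
\[
\eta<\tfrac15,\qquad (K-1)\eta<\tfrac14,\qquad 1-\eta+\tfrac43K\eta\le\tfrac43 .
\]
Since $H\le K$, the last inequality implies
\begin{equation}\label{eq:excess}
p_{t+1}-\tfrac43\mu\le K\eta\,(p_t-\tfrac43\mu).
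\end{equation}
So the compact convex set $\Omega_0=\{(p,w)\in\Omega:(1-\eta)\mu\le p\le\frac43\mu\}$ is forward invariant. We show that tangent vectors along trajectories in $\Omega_0$ are square summable.

In Steps 1--3, restrict $\X$ to the support of $\mu$, and take $z_0\in\Omega_0$ and $\|(\delta_0,v_0)\|\le1$. The symbol $O(1)$ denotes a bound that depends only on the configuration and on $K,\tau,\eta$. Write
\[
s_t=\|\delta_{t+1}\|_1,\qquad y_t=\|v_t\|,\qquad \|\delta\|_\nu^2=\sum_x\delta(x)^2/\nu(x).
\]
For a positive probability vector $\nu$, expanding the square gives
\begin{equation}\label{eq:split}
\|\delta_{t+1}\|_\nu^2=s_t^2+\big\|\,|\delta_{t+1}|-s_t\nu\big\|_\nu^2 .
\end{equation}

\paragraph{Step 1: a one-round inequality.} We use the notation of Appx.~\ref{pf:basic} at the state $z_t$. Let $f=\delta_{t+1}/q_t$, $G=\|\delta_{t+1}\|_{q_t}^2$, $V=\E(\pi f)^2$ and $\chi_t=\|q_t-p_t\|_{p_t}^2$. Then $\C(f,f)=G-V$. By \eqref{eq:V} and \eqref{eq:C},
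\[
KV\ge\|\delta_{t+1}\|_{p_t}^2,\qquad \C(r_{v_t},r_{v_t})\le(\kappa-\chi_t/K)\,y_t^2 .
\]
Differentiating the product measure in $q(f)=\E\,\pi f$, with $f$ held fixed, gives
\[
D_pq[\delta_t](f)=\E\Big[\pi f\sum_k\frac{\delta_t}{p_t}(X_k)\Big]\le\sqrt{KV}\,\|\delta_t\|_{p_t},
\]
because the summands are independent with mean zero. Test \eqref{eq:tan} against $f$ and use \eqref{eq:Dw}. This yields
\[
\frac G\eta\le\frac12\big(KV+\|\delta_t\|_{p_t}^2\big)+\frac\tau2\big(G-V+(\kappa-\chi_t/K)y_t^2\big).
\]
Since $(\tau-K)V=(\sigma-1)KV$, rearranging gives
\begin{equation}\label{eq:one}
\big(\tfrac2\eta-\tau\big)\|\delta_{t+1}\|_{q_t}^2+(\sigma-1)\|\delta_{t+1}\|_{p_t}^2+\sigma\chi_ty_t^2
\le\|\delta_t\|_{p_t}^2+\kappa\tau y_t^2 .
\end{equation}

\paragraph{Step 2: summation over rounds.} For a scalar sequence $a_t$, write $[a]=(\sum_{t=0}^Ta_t^2)^{1/2}$. All bounds below are uniform in $T$. Define
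\begin{align*}
a_t&=\big\|\,|\delta_{t+1}|-s_tp_t\big\|_\mu,& b_t&=\big\|\,|\delta_{t+1}|-s_tq_t\big\|_\mu,\\
c_t&=y_t\|q_t-p_t\|_\mu,& e_t&=\big\|\,|\delta_{t+1}|-s_t\mu\big\|_\mu .
\end{align*}
Convexity gives $y_{t+1}^2\le(1-\beta)y_t^2+\beta s_t^2$, so $[y]^2\le[s]^2+O(1)$. It also gives $1/p_{t+1}\le(1-\eta)/\mu+\eta/q_t$, so
\[
\sum_{t=0}^T\|\delta_t\|_{p_t}^2\le O(1)+\sum_{t=0}^T\Big((1-\eta)\|\delta_{t+1}\|_\mu^2+\eta\|\delta_{t+1}\|_{q_t}^2\Big).
\]
Put $A=2/\eta-\tau-\eta$. Summing \eqref{eq:one}, we obtain
\[
\sum_{t=0}^T\Big(A\|\delta_{t+1}\|_{q_t}^2+(\sigma-1)\|\delta_{t+1}\|_{p_t}^2+\sigma\chi_ty_t^2\Big)
\le(1-\eta)\sum_{t=0}^T\|\delta_{t+1}\|_\mu^2+\kappa\tau[s]^2+O(1).
\]
Now apply \eqref{eq:split} with $\nu=q_t,p_t,\mu$. The net coefficient of $[s]^2$ on the left is
\[
A+(\sigma-1)-(1-\eta)-\kappa\tau=2\big(\tfrac1\eta-1-\kappa\tau\big)=:\gamma>0 .
\]
For the remaining terms, use $p_t\le\frac43\mu$, $q_t\le\frac43K\mu$, $\sigma\ge4$ and
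\[
A>2+\sigma(K-2)-\eta\ge K-\tfrac15\ge\tfrac9{10}K .
\]
The result is
\begin{equation}\label{eq:sum}
\gamma[s]^2+\tfrac34J\le[e]^2+O(1),\qquad\text{where }\ J:=3[a]^2+\tfrac9{10}[b]^2+4[c]^2 .
\end{equation}

\paragraph{Step 3: absorbing the error.} Let $n_t=\max\{s_t,y_t\}$ and $u_t=n_t\|p_t-\mu\|_\mu$. The triangle inequality gives
\[
e_t\le a_t+u_t,\qquad n_t\|q_t-p_t\|_\mu\le a_t+b_t+c_t .
\]
The bounds \eqref{eq:l1} hold at all times with $h=K$. They give $y_{t+1}\le n_t$ and, since $\eta\kappa\tau<1-\eta$, also $s_{t+1}\le(K\eta+1-\eta)n_t$. Hence $n_{t+1}\le\frac54n_t$.

From $p_{t+1}-\mu=\eta(p_t-\mu)+\eta(q_t-p_t)$ and $\frac54\eta\le\frac14$, we get
\[
u_{t+1}\le\tfrac14(u_t+a_t+b_t+c_t).
\]
Thus $[u]\le\frac13([a]+[b]+[c])+O(1)$, and $[e]\le\frac43[a]+\frac13[b]+\frac13[c]+O(1)$. By Cauchy--Schwarz,
\[
\big(\tfrac43[a]+\tfrac13[b]+\tfrac13[c]\big)^2\le\big(\tfrac{16}{27}+\tfrac{10}{81}+\tfrac1{36}\big)J=\tfrac{241}{324}J .
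\]
Since $\frac{241}{324}<\frac34$, we have $[e]^2\le\frac34J+O(1)$. Then \eqref{eq:sum} gives $[s]=O(1)$, and hence $[y]=O(1)$.

\paragraph{Step 4: geometric convergence.} Let $m_t=\|(\delta_t,v_t)\|^2$ and $S_t=\sum_{j\ge t}m_j$. By linearity and the invariance of $\Omega_0$, the bound just proved can be applied from any starting time. So there is a constant $M>1$ with
\[
S_t\le Mm_t=M(S_t-S_{t+1}).
\]
It follows that $m_t\le S_t\le M(1-1/M)^tm_0$. As $\Omega_0$ is convex, some iterate $\T^N$ is a $\frac12$-contraction of $\Omega_0$, and $\T$ has a fixed point $z^\star\in\Omega_0$.

Finally, let $z_0\in\Omega$ be arbitrary, on the original instance space. For $t\ge1$ we have $p_t\ge(1-\eta)\mu$. By \eqref{eq:excess}, the mass of $(p_t-\frac43\mu)_+$ is at most $(K\eta)^t$. Moving this mass to coordinates where $p_t<\frac43\mu$ shows that $\operatorname{dist}(z_t,\Omega_0)\le2(K\eta)^t$. Let $L$ be a Lipschitz constant of $\T^N$ on $\Omega$. Comparing $z_t$ with a nearest point of $\Omega_0$ gives
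\[
\|z_{t+N}-z^\star\|\le\tfrac12\|z_t-z^\star\|+2(L+1)(K\eta)^t .
\]
Since $K\eta<1$, all trajectories converge to $z^\star$ at a uniform geometric rate. In particular, there is no other equilibrium. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Thm.~\ref{thm:upper} gives $\eta_c\le\bar\eta$. For $K=\infty$, equality follows from Thm.~\ref{thm:inf}. For $K\le\tau/4$ we have $\Gamma_K(\tau/4)\le K\le1+\kappa\tau$, so $\bar\eta=1/(1+\kappa\tau)$ and equality follows from Thm.~\ref{thm:sharp}.

For the general lower bound, let $\eta=c\bar\eta$ with $0<c\le1$. Then
\[
\kappa\tau\eta=c\varepsilon-\eta\le c\varepsilon(1-\eta),\qquad g_*\le\frac14+\frac\eta{4(1-\eta)} .
\]
Since $(\log\Gamma_K)'\le\kappa$, it follows that $\Gamma_K(\tau g_*)\le e^{c\varepsilon/4}\,\Gamma_K(\tau/4)$. Also $\bar\eta\,\Gamma_K(\tau/4)\le1$. The left side of \eqref{eq:cond} is therefore at most $c\,(e^{c\varepsilon/4}+\varepsilon)$.

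This is less than $1$ if $c<1/(e^{\varepsilon/4}+\varepsilon)$. It is also less than $1$ if $c\le0.47$, because $\varepsilon\le1$ and $0.47\,(e^{0.1175}+1)<0.999$. In both cases Thm.~\ref{thm:all} applies. Lastly, $\varepsilon\le(1+\tau)(1/K+e^{-\tau/4})$, which tends to $0$ when $\tau\to\infty$ and $K/\tau\to\infty$. \qed

\end{document}
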